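# False Convergence of Riemannian Linearized Proximal Algorithms for the Nonnegative Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Riemannian linearized proximal algorithms of Kum, Li, Wang, Yao and Zhu search among $n\times n$ matrices with a given spectrum. They minimize the $p$th power of a residual, the norm of the negative part. For $1<p\le2$ and exactly solved subproblems, we ask what a vanishing residual proves. Put $\nu_n=(n-1)/(p(n-1)+2)$. If the residuals of the globalized algorithm are $o(k^{-\nu_n})$, then the spectra of the nonnegative parts of the iterates converge to the target. For $n\ge4$ and $p>n/(n-1)$, we show that this is sharp on a nonempty open set of real spectra of positive matrices, for which every solution satisfies the Robinson constraint qualification. From an open set of initial points with small residual and large norm, the residual has exact order $k^{-\nu_n}$, the iterates have no cluster point, and the spectra of their nonnegative parts stay away from the target. Moreover, for $n\ge4$ the residual tends to zero from an open set of initial points for every self-conjugate list with nonnegative sum, realizable or not. For the unsolvable test problem of Kum et al. and $p=2$, we obtain the exact order $k^{-1/4}$, again from an open set of initial points.

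**Keywords** Inverse eigenvalue problem · Linearized proximal algorithm · Riemannian manifold · Lower bound · Semialgebraic geometry

**Mathematics Subject Classification** Primary, 65F18, 65K05 · Secondary, 90C26

## 1 Introduction

The nonnegative inverse eigenvalue problem (NIEP) asks for an entrywise nonnegative matrix whose spectrum is a given self-conjugate list $(\lambda_1,\dots,\lambda_n)$. The list is *realizable* if such a matrix exists. Numerical approaches include alternating projections [15] and a Riemannian Newton-CG method [20].

Let $\Lambda$ be the block diagonal matrix having first a block $\begin{pmatrix}a&b\\-b&a\end{pmatrix}$ for each nonreal pair $a\pm b\sqrt{-1}$, and then the real members of the list. We also write $\Lambda$ for the list. Let $\mathcal V$ be the space of strictly upper triangular matrices that vanish wherever $\Lambda$ does not, and let $\mathcal O(n)$ be the orthogonal group. Set
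$$M:=\mathcal O(n)\times\mathcal V,\qquad F(U,V):=U(\Lambda+V)U^T .$$
Write $A=A_+-A_-$ for the splitting of a matrix into its entrywise positive and negative parts. Kum, Li, Wang, Yao and Zhu [11] consider the problem
$$\min_{x\in M} f(x):=\frac1p\,r(x)^p,\qquad r(x):=\|F(x)_-\|, \tag{1.1}$$
with the Frobenius norm. Extending [10], they propose a Riemannian linearized proximal algorithm (R-LPA) and a version with a line search (R-GLPA).

Their global result [11, Theorem 4] gives convergence at the rate $2/p$, for $1<p<2$. It assumes that the iterates $x_k=(U_k,V_k)$ have a cluster point $\bar x$ with $r(\bar x)=0$ at which the Robinson constraint qualification holds:
$$0\in\operatorname{int}\{F(\bar x)+\operatorname{im}\mathrm DF(\bar x)+\mathbb R^{n\times n}_-\}. \tag{1.2}$$
Their experiments use $p=2$ and measure success by the residual $r_k:=r(x_k)$. In their Example 3, the list $(1+\sqrt{-1},1-\sqrt{-1},0)$ is not realizable. The tabulated residuals nevertheless keep decreasing, while $V_k$ grows.

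This raises the question of how far the cluster point assumption can be weakened. Suppose that a positive solution exists, that every solution satisfies (1.2), and that $r_k\to0$. One might expect the iterates to converge, or at least the spectra of the nonnegative matrices $F(x_k)_+$ to converge to $\Lambda$. We show that both conclusions can fail, and we determine the rate of decay at which the second becomes valid. Put
$$\nu_n:=\frac{n-1}{p(n-1)+2}.$$
Our results concern the R-GLPA with $1<p\le2$ and exactly solved subproblems.

- For every list, a sufficiently small residual is driven to zero (Theorem 1). For $n\ge4$, arbitrarily small residuals exist exactly when $\operatorname{tr}\Lambda\ge0$ (Proposition 2).
- If $r_k=o(k^{-\nu_n})$, then the spectra of $F(x_k)_+$ converge to $\Lambda$ (Theorem 2).
- Let $n\ge4$ and $p>n/(n-1)$. There is a nonempty open set of real spectra of positive matrices for which all solutions satisfy (1.2) and the following happens from a nonempty open set of initial points. The residual has exact order $k^{-\nu_n}$, the norm $\|V_k\|$ tends to infinity, and the spectra of $F(x_k)_+$ stay away from $\Lambda$. The same holds for the R-LPA. This is our main result (Theorem 3).

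The convergence analyses in [6,7,10,11] work near a point or assume a globally Lipschitz Jacobian, so they do not cover such sequences. Minimizing sequences that diverge are familiar from low-rank tensor approximation [5]. We know of no earlier rates for them in the NIEP.

Several ideas are borrowed. Lemma 2 is a counterpart, for linearized residuals, of the gradient inequalities at infinity in [4]. The Lyapunov function in Proposition 1 is modelled on the control functions used for gradient flows in [12] and, at infinity, in [8]. Spectral perturbation bounds involving powers of $\|V\|$ go back to Henrici [9]. Hessenberg matrices whose corner entry controls the constant coefficient are a standard tool for the NIEP; see [14,17,19].

Section 2 contains the notation and the geometric preliminaries. Section 3 analyzes the algorithm without assuming boundedness. Section 4 proves the results on the threshold $\nu_n$. Section 5 gives exact rates for some unsolvable problems, including Example 3 of [11], and Section 6 concludes.

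## 2 Notation and Preliminary Results

Throughout, $n\ge2$ and $1<p\le2$, and $M$ carries the Frobenius metric. We write $\mathbf e_i$ for the coordinate vectors, and $u_k\asymp w_k$ if $u_k/w_k$ is bounded above and away from zero for large $k$. For $x=(U,V)\in M$ and $e\in T_xM$, put
$$N(x):=1+\|V\|,\qquad r_x(e):=\|(F(x)+\mathrm DF(x)e)_-\|.$$
The function $r_x$ is convex, and $\|F(x)\|^2=\|\Lambda\|^2+\|V\|^2$. Every $F(x)$ has spectrum $\Lambda$. If $\Lambda$ is real, then every real matrix with this spectrum is of the form $F(x)$, by Schur's theorem.

For a polynomial $P$ of degree at most $j$ in the matrix entries, the mean value theorem gives a constant $C$ such that
$$|P(F(x)_+)-P(F(x))|\le C\,r(x)N(x)^{j-1}\quad\text{for each }x\in M. \tag{2.1}$$

We use the retraction $R_{(U,V)}(\xi,\eta):=(R_U\xi,V+\eta)$, where $R_U$ comes from any smooth retraction on $\mathcal O(n)$. This covers the QR and exponential retractions of [11]. By compactness, $R_U\xi=U+\xi+O(\|\xi\|^2)$ uniformly for $\|\xi\|\le1$. Hence there is $L_0>0$ such that
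$$\|F(R_xd)-F(x)-\mathrm DF(x)d\|\le L_0N(x)\|d\|^2\quad\text{whenever }\|d\|\le1. \tag{2.2}$$
Also, $N(R_xd)\le N(x)+\|d\|$.

We need four facts from semialgebraic geometry; see [1,18], and [16] for (S3).

- **(S1)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** A semialgebraic function $a(t)$ either vanishes for small $t>0$, or satisfies $a(t)\sim a_0t^\beta$ and $ta'(t)=(\beta+o(1))a(t)$ as $t\downarrow0$, for some $a_0\ne0$ and $\beta\in\mathbb Q$.
- **(S3)** Let finitely many semialgebraic functions of $(b,t)$ be given on $I\times(0,t_1)$, where $I$ is a nondegenerate interval. There is a subrectangle $[b_1,b_2]\times(0,t_0)$, with $b_1<b_2$, on which each of them is zero or has the form $t^\beta\phi(b,t^{1/l})$. Here $l\in\mathbb N$, and $\phi$ is analytic and nowhere zero near $[b_1,b_2]\times[0,t_0^{1/l}]$.
- **(S4)** The critical values of a smooth semialgebraic map form a nowhere dense set.

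The first lemma shows that a curve along which the residual vanishes supplies a tangent step that removes almost all of the linearized residual.

**Lemma 1** *Let $x(t)$ be a semialgebraic curve in $M$ with $0<r(x(t))\to0$ as $t\downarrow0$. Let $\alpha>0$ be the exponent of $r(x(t))$ in (S2), and put $e(t):=-tx'(t)/\alpha$. Then*
$$r_{x(t)}(e(t))=o(r(x(t))),\qquad \|e(t)\|=O(N(x(t))).$$
*If $N(x(t))=1/t$, then $\|e(t)\|=(1+o(1))N(x(t))/\alpha$.*

*Proof* Let $a(t)\sim a_0t^\beta$ be a nonzero entry of $F(x(t))$. The corresponding entry of $F+\mathrm DF\,e$ is
$$a-ta'/\alpha=(1-\beta/\alpha+o(1))\,a.$$
If $\beta<\alpha$, then $a>0$ for small $t$, because $a\ge-r$. So the new entry is positive. If $\beta\ge\alpha$, the new entry is $o(t^\alpha)$. This proves the first estimate.

By (S2), $tU'(t)\to0$ and $\|tV'(t)\|=O(\|V(t)\|)$. If $N(x(t))=1/t$, then $tV'(t)=-V(t)+o(1/t)$. The other assertions follow. ∎

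**Lemma 2** (i) *There are $\epsilon_0>0$ and $K\ge1$ such that every $x$ with $0<r(x)\le\epsilon_0$ admits $e\in T_xM$ with*
$$\|e\|\le KN(x),\qquad r_x(e)\le r(x)/2.$$

(ii) *Let $\kappa\ge1$ be an integer, let $b>0$, and put $S:=\{x: b\le r(x)N(x)^\kappa\le2b\}$. There is $\eta>0$ such that every $x\in S$ with sufficiently large $N=N(x)$ admits $e\in T_xM$ with*
$$\|e\|\le(1+N^{-2\eta})N/\kappa,\qquad r_x(e)\le N^{-2\eta}r(x).$$

*Proof* If (i) fails, then for each $t\in(0,1)$ some $x(t)$ violates it with $\epsilon_0=t$ and $K=1/t$. By (S1), the curve $x(t)$ can be chosen semialgebraic. This contradicts Lemma 1.

For (ii), we may assume that $S$ is unbounded. Define on $S$ the semialgebraic function
$$\omega(x):=\inf_{e\in T_xM}\max\left\{\frac{\kappa\|e\|}{N(x)}-1,\ \frac{r_x(e)}{r(x)}\right\}\in[0,1].$$
Suppose that $\{x\in S:\omega(x)\ge\delta\}$ is unbounded for some $\delta>0$. Then it contains a semialgebraic curve with $N(x(t))=1/t$. The definition of $S$ forces $\alpha=\kappa$ on this curve, so Lemma 1 gives $\omega(x(t))\to0$, a contradiction.

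Thus the semialgebraic function $u\mapsto\sup\{\omega(x):x\in S,\ N(x)\ge u\}$ tends to zero. By (S2), there is $\eta>0$ such that it is less than $u^{-2\eta}$ for all large $u$. ∎

## 3 Convergence Analysis without Cluster Points

Fix $0<\underline v\le\overline v$ and $c,\gamma\in(0,1)$. We recall the algorithm of [11].

**Algorithm 1 (R-GLPA)** Given $x_0\in M$, repeat the following for $k=0,1,\dots$

*Step 1.* Pick $v_k\in[\underline v,\overline v]$. Let $d_k$ minimize $\frac1p r_{x_k}(d)^p+\frac1{2v_k}\|d\|^2$ over $T_{x_k}M$, and denote the minimum by $f(x_k)-\Delta_k$.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $f(R_{x_k}(td_k))\le f(x_k)-ct\Delta_k$.

*Step 3.* Put $x_{k+1}:=R_{x_k}(t_kd_k)$.

The R-LPA takes $t_k=1$. If $d_k=0$, the sequence is constant from then on. We write $f_k,r_k,N_k$ for the values of $f,r,N$ at $x_k$. We decrease $\epsilon_0$ in Lemma 2(i) so that $\epsilon_0\le1$ and $\overline v\epsilon_0^p\le1$.

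### 3.1 Decay of the Residual

**Lemma 3** *Let $d$ and $\Delta$ be produced by Step 1 at $x$ with parameter $v$. Write $r,f,N$ for the values at $x$, and put $\ell:=r_x(d)$ and $q:=\overline vL_0r^{p-1}N$. Then:*

(i) $\Delta\ge\|d\|^2/(2v)$, *and* $\|d\|^2\le v(f-\ell^p/p)\le vr^{p-1}(r-\ell)$.

(ii) $(\|e\|+\|d\|)(r-\ell)\ge\|d\|\,(r-r_x(e))$ *for each $e\in T_xM$.*

*If $0<r\le\epsilon_0$, then also:*

(iii) *If some $e$ satisfies $\|e\|\le E$ and $r_x(e)\le(1-\delta)r$, where $E\ge1$ and $0<\delta\le1$, then*
$$\Delta\ge\frac{v\delta^2f^2}{2E^2}\qquad\text{and}\qquad\Delta\ge\frac{\delta f\|d\|}{2E}.$$

(iv) *For $t\in[0,1]$, we have $r(R_x(td))\le r-t(1-tq)(r-\ell)$. If moreover $tq\le1/2$, then $f(R_x(td))\le f-t\Delta$.*

*Proof* Assertion (i) follows from the strong convexity of the subproblem and the convexity of $u\mapsto u^p/p$.

For (ii), assume $d\neq0$ and put $\theta:=\|d\|/(\|e\|+\|d\|)$. The vector $d$ minimizes $r_x$ on the ball of radius $\|d\|$, and this ball contains $\theta e$. Hence $\ell\le r_x(\theta e)\le r-\theta(r-r_x(e))$.

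For (iii), test the subproblem at $\theta e$ with $\theta:=v\delta f/E^2\le1$. This gives
$$\Delta\ge\theta\delta f-\frac{\theta^2E^2}{2v}=\frac{v\delta^2f^2}{2E^2}.$$
The second bound is the geometric mean of this one and the first bound in (i).

For (iv), note that $\|d\|\le1$ by (i). By (2.2), convexity and (i),
$$r(R_x(td))\le r_x(td)+L_0Nt^2\|d\|^2\le r-t(r-\ell)+t^2q(r-\ell).$$
If $tq\le1/2$, both $r(R_x(td))$ and $r_x(td)$ lie in $[0,r]$. On this interval, $u^p/p$ has Lipschitz constant $r^{p-1}$. Therefore
$$f(R_x(td))\le(1-t)f+\frac{t\ell^p}{p}+\frac{t^2q\|d\|^2}{\overline v}\le f-t\Delta .\qquad∎$$

Suppose that $0<r_k\le\epsilon_0$, and let $q_k$ be the value of $q$ at $x_k$. Lemmas 2(i) and 3 give
$$t_k\ge\gamma\min\Big\{1,\frac1{2q_k}\Big\},\qquad \Delta_k\ge\frac{\underline vf_k^2}{8K^2N_k^2},\qquad \Delta_k\ge\frac{f_k\|d_k\|}{4KN_k}. \tag{3.1}$$
We also use the following elementary fact for positive sequences and constants $C,\mu>0$:
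$$f_k-f_{k+1}\ge Cf_k^{1+\mu}\ \text{ for all }k\quad\Longrightarrow\quad f_k=O(k^{-1/\mu}). \tag{3.2}$$
Indeed, the hypothesis gives $f_{k+1}^{-\mu}-f_k^{-\mu}\ge\mu C$ by convexity.

**Theorem 1** *For every self-conjugate list $\Lambda$ there is $\nu>0$ such that every R-GLPA sequence with $r_0\le\epsilon_0$ satisfies $r_k=O(k^{-\nu})$. If $\Lambda$ is not realizable, then every such sequence satisfies $\|V_k\|\to\infty$.*

*Proof* We may assume that all $r_k$ are positive. By (3.1) and Step 2,
$$\log\frac{N_{k+1}}{N_k}\le\frac{t_k\|d_k\|}{N_k}\le\frac{4K}{c}\,\frac{f_k-f_{k+1}}{f_k}\le\frac{4K}c\log\frac{f_k}{f_{k+1}}.$$
Thus $N_k\le N_0(f_0/f_k)^{4K/c}$. By (3.1), $t_kN_k$ is bounded away from zero. Hence, for some $C,C'>0$,
$$f_k-f_{k+1}\ge Cf_k^2/N_k^3\ge C'f_k^{2+12K/c},$$
and (3.2) applies. Finally, a cluster point would have residual zero and would realize $\Lambda$. ∎

The next lemma relates the decay of $r_k$ to the growth of $N_k$.

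**Lemma 4** *Let $\{x_k\}$ be an R-GLPA sequence and let $\kappa>0$.*

(i) *If $r_k=O(k^{-\kappa/(p\kappa+2)})$, then $N_k=O(k^{1/(p\kappa+2)})$. The same holds with $o$ in both places.*

(ii) *If $\kappa(p-1)\ge1$, $r_0\le\epsilon_0$ and $r_kN_k^\kappa\asymp1$, then*
$$r_k\asymp k^{-\kappa/(p\kappa+2)},\qquad N_k\asymp k^{1/(p\kappa+2)}.$$

*Proof* Step 2 and Lemma 3(i) give $\|t_kd_k\|^2\le(2\overline v/c)(f_k-f_{k+1})$. By the Cauchy–Schwarz inequality,
$$N_k\le N_i+(2\overline v\,if_i/c)^{1/2}\qquad\text{for }i\le k\le2i .$$
Summing over $i=1,2,4,\dots$ proves (i).

Under the assumptions of (ii), $q_k$ is bounded, so $t_k$ is bounded away from zero. By (3.1),
$$f_k-f_{k+1}\ge Cf_k^2/N_k^2\ge C'f_k^{2+2/(p\kappa)}.$$
Now (3.2) gives the upper bound for $r_k$, and (i) gives the upper bound for $N_k$. Both lower bounds then follow from $r_kN_k^\kappa\asymp1$. ∎

### 3.2 Invariant Regions

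The line search only guarantees that $r_k$ decreases. We now show that the weighted residual $rN^\kappa$ is controlled as well. This uses the exact constant $1/\kappa$ in Lemma 2(ii).

**Proposition 1** *Let $\kappa$ be an integer with $\kappa(p-1)>1$, let $b>0$, and put $\Phi:=rN^\kappa$. There is $\epsilon_1\in(0,\epsilon_0]$ with the following property. If $r_0\le\epsilon_1$ and $\Phi(x_0)\le b$, then $t_k=1$ for all $k$, and every arc $\{R_{x_k}(td_k):0\le t\le1\}$ lies in*
$$\{x\in M: r(x)\le r_0,\ \Phi(x)\le3b\}.$$

*Proof* Take $S$ and $\eta$ from Lemma 2(ii), and decrease $\eta$ so that $2\eta\le\min\{1,\kappa(p-1)-1\}$. We use the notation of Lemma 3 at points with $r\le\epsilon_1$. For small $\epsilon_1$,
$$(1+\|d\|)^\kappa\le5/4,\qquad\text{and}\qquad q\le1/2\ \text{ if }\Phi\le2b. \tag{3.3}$$
The first bound follows from Lemma 3(i). The second follows from $r^{p-1}N\le(2b)^{1/\kappa}r^{p-1-1/\kappa}$.

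Let $x\in S$ and $r\le\epsilon_1$. Then $N\ge(b/\epsilon_1)^{1/\kappa}$ is as large as we wish, and $q=O(N^{-2\eta})$. By (3.3) and Lemma 3(iv), the next iterate is $x^+=R_xd$. Apply Lemma 3(ii) with the vector $e$ of Lemma 2(ii). Together with Lemma 3(iv), this gives
$$\frac{r-r(x^+)}r\ge(1-q)\,\frac{(1-N^{-2\eta})\|d\|}{(1+N^{-2\eta})N/\kappa+1}\ge\big(\kappa-O(N^{-2\eta})\big)\frac{\|d\|}N. \tag{3.4}$$
The function $G(u):=\kappa\log u+u^{-\eta}$ is increasing and concave on $[1,\infty)$. Hence
$$G(N(x^+))-G(N)\le(\kappa-\eta N^{-\eta})\frac{\|d\|}N. \tag{3.5}$$
For large $N$, the right side of (3.5) is at most the right side of (3.4). Consequently,
$$\Psi:=r\exp(G(N))=\Phi\exp(N^{-\eta})$$
does not increase in a step that starts at such a point $x$.

Suppose that $k$ is the first index with $\Phi(x_k)>2b$, and let $j<k$ be the last index before it with $\Phi(x_j)\le b$. By (3.3), $\Phi(x_{j+1})\le5b/4$. So $j+1<k$, and $x_{j+1},\dots,x_{k-1}\in S$. For small $\epsilon_1$ we obtain
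$$\Phi(x_k)\le\Psi(x_k)\le\Psi(x_{j+1})\le\tfrac54b\exp(N_{j+1}^{-\eta})<2b,$$
a contradiction. Thus $\Phi(x_k)\le2b$ for all $k$. By (3.3) and Lemma 3(iv), every unit step is accepted, and along the $k$th arc we have $r\le r_k$ and $\Phi\le\frac54\cdot2b$. ∎

## 4 False Convergence for the NIEP

For a matrix $Z$ partitioned into blocks $Z_{ij}$, with square diagonal blocks, let $Z^{(t)}$ have the blocks $t^{j-i}Z_{ij}$, where $t>0$. The map $Z\mapsto Z^{(t)}$ is a diagonal similarity. Unless a partition is specified, the blocks have size one.

### 4.1 Existence of Small Residuals

We first determine when Theorem 1 is not vacuous. The scaling $Z^{(t)}$ shrinks the entries below the diagonal, but it need not preserve the range of $F$ when $\Lambda$ has nonreal members. The next lemma deals with this.

**Lemma 5** *Fix a partition into consecutive blocks that splits no $2\times2$ block of $\Lambda$. Let $T=Q(\Lambda+V)Q^T$, where $V\in\mathcal V$ and $Q$ is block diagonal and orthogonal. Let $L$ be block lower triangular with identity diagonal blocks. Suppose that $B:=LTL^{-1}$ has nonnegative diagonal and superdiagonal blocks, and zero blocks above them. Then there are $y_t\in M$ with $r(y_t)=O(1/t)$ and $N(y_t)=O(t)$ as $t\to\infty$.*

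*Proof* Since $L^{(t)}=I+O(1/t)$, it has a QR factorization $L^{(t)}=WS$ with $S=I+O(1/t)$. The matrix $W^TB^{(t)}W=ST^{(t)}S^{-1}$ is block upper triangular. Its diagonal blocks are $S_{jj}T_{jj}S_{jj}^{-1}=T_{jj}+O(1/t)$. Replacing them by $T_{jj}$ gives a matrix $Q(\Lambda+V')Q^T$ with $V'\in\mathcal V$.

Put $y_t:=(WQ,V')$. Then $F(y_t)=B^{(t)}+O(1/t)$. The matrix $B^{(t)}$ has norm $O(t)$ and negative part $O(1/t)$, which proves the lemma. ∎

**Proposition 2** *Let $n\ge4$. Then $\inf_Mr=0$ if and only if $\operatorname{tr}\Lambda\ge0$.*

*Proof* Necessity follows from $r\ge-\operatorname{tr}\Lambda/\sqrt n$.

For sufficiency, use $g:=\lfloor n/2\rfloor\ge2$ blocks of size two, followed by one of size one if $n$ is odd. Choose $V$ so that no $2\times2$ diagonal block of $\Lambda+V$ is scalar. A nonscalar real $2\times2$ matrix is orthogonally similar to one with equal diagonal entries and a positive $(1,2)$ entry. So we may take $T$ in Lemma 5 to be block upper bidiagonal, with diagonal blocks $T_1,\dots,T_g$ of this kind, followed by $\lambda_n$ if $n$ is odd. For parameters $\omega,\theta>0$, choose the superdiagonal blocks
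$$C_1=\begin{pmatrix}0&1\\\omega&0\end{pmatrix},\qquad C_j=I\ \ (2\le j<g),\qquad C_g=\begin{pmatrix}1\\\theta\end{pmatrix}\ \text{ if }n\text{ is odd}.$$
Let $L$ be block lower bidiagonal with subdiagonal blocks $X_j$. Then $B=LTL^{-1}$ has superdiagonal blocks $C_j$, zero blocks above them, and diagonal blocks
$$B_{jj}=T_{jj}+X_{j-1}C_{j-1}-C_jX_j, \tag{4.1}$$
where undefined terms are omitted.

For odd $n$, put $X_g:=-\frac{\lambda_n}2(1,\theta^{-1})$ and $Z:=-C_gX_g$. For even $n$, put $Z:=0$. For $2\le j\le g$, let
$$Z_j:=T_j+\dots+T_g+Z,\qquad X_{j-1}:=-Z_jC_{j-1}^{-1}.$$
By (4.1), all diagonal blocks of $B$ except the first vanish. For large $\theta$ we have $Z_2=\begin{pmatrix}\alpha&\beta\\\beta'&\alpha\end{pmatrix}$ with $\beta>0$, and
$$B_{11}=T_1+C_1Z_2C_1^{-1}=T_1+\begin{pmatrix}\alpha&\beta'/\omega\\\omega\beta&\alpha\end{pmatrix}.$$
Both diagonal entries of $B_{11}$ equal $\frac12\operatorname{tr}\Lambda$, and both other entries are positive for large $\omega$. Lemma 5 applies. ∎

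Thus, for $n\ge4$ and $\operatorname{tr}\Lambda\ge0$, the R-GLPA eventually meets every residual tolerance from a nonempty open set of initial points, whether or not $\Lambda$ is realizable.

### 4.2 The Sharp Threshold

We measure the distance between two spectra by the largest deviation in an optimal matching.

**Theorem 2** *If an R-GLPA sequence satisfies $r_k=o(k^{-\nu_n})$, then the spectrum of $F(x_k)_+$ converges to $\Lambda$.*

*Proof* Lemma 4(i) with $\kappa=n-1$ gives $r_kN_k^{n-1}\to0$. Apply (2.1) to the coefficients of the characteristic polynomial. ∎

Our main theorem shows that $o$ cannot be replaced by $O$, even for regular solvable problems.

**Theorem 3** *Let $n\ge4$ and $n/(n-1)<p\le2$. There is a nonempty open subset of $\mathbb R^n$ in which every list $\Lambda$ has the following properties.*

(a) *$\Lambda$ has distinct members and is the spectrum of an entrywise positive matrix.*

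(b) *Condition (1.2) holds at every $\bar x\in M$ with $r(\bar x)=0$.*

(c) *There is a nonempty open set of initial points from which the R-GLPA takes only unit steps, and so coincides with the R-LPA, and*
$$r_k\asymp k^{-\nu_n},\qquad\|V_k\|\asymp k^{1/(p(n-1)+2)}.$$

(d) *For these initial points, the distance between $\Lambda$ and the spectrum of $F(x_k)_+$ is bounded below by a positive constant depending only on $\Lambda$.*

In particular, reaching the residual $\epsilon$ takes $\Theta(\epsilon^{-p-2/(n-1)})$ iterations, and the spectral error does not tend to zero with $\epsilon$.

Our lists lie near
$$\Lambda_*:=(2,-1,-1,\mu,\dots,\mu),\qquad\mu:=19/10.$$
They are realized by pairing one negative eigenvalue with the eigenvalue near $2$ and the other with an eigenvalue near $\mu$. We trap the iterates near matrices that instead group both negative eigenvalues with the eigenvalue near $2$.

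Call a matrix *unit Hessenberg* if it has ones on the superdiagonal and zeros above it. Let $\mathcal H$ be the set of nonnegative unit Hessenberg matrices. Let $J$ be the upper Jordan block of order $n-3$ with eigenvalue $\mu$, and put
$$P_u:=\begin{pmatrix}0&1&0\\u&0&1\\2&3-u&0\end{pmatrix},\qquad \mathcal K:=\left\{\begin{pmatrix}P_u&\mathbf e_3\mathbf e_1^T\\0&J\end{pmatrix}:0\le u\le3\right\}\subset\mathcal H .$$
Since $\det(zI-P_u)=(z-2)(z+1)^2$, every matrix in $\mathcal K$ has spectrum $\Lambda_*$. For $B$ near $\mathcal K$, let $\tau(B)$ be the sum of its three eigenvalues near $2,-1,-1$. This is an analytic function of $B$. For the rest of this section, distances between matrices are taken in the entrywise maximum norm.

**Lemma 6** *Let $\mathcal U$ be the closed $\delta$-neighborhood of $\mathcal K$, with $\delta>0$ sufficiently small. Then the spectra of its members are within $1/100$ of $\Lambda_*$, and the following hold.*

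(i) *There is $w>0$ such that every $B\in\mathcal U$ satisfies*
$$\tau(B)=\sum_{i\le3}B_{ii}+\sum_{i>3\ge j}w_{ij}(B)B_{ij},\qquad\text{with }0<w_{ij}(B)\le w. \tag{4.2}$$

(ii) *There is $\beta>0$ such that, if $B\in\mathcal U$ is within $\beta$ of $\mathcal H$ and its spectrum is within $\beta$ of $\Lambda_*$, then $B\in\operatorname{int}\mathcal U$.*

*Proof* At a point of $\mathcal K$, the spectral projector for the eigenvalues $2,-1,-1$ is $\begin{pmatrix}I&X\\0&0\end{pmatrix}$, where $P_uX-XJ=\mathbf e_3\mathbf e_1^T$. The gradient of $\tau$ is the transpose of this projector. So the derivatives of $\tau$ with respect to the lower left block are the entries of $X$.

We show that these entries are positive. This is a matrix instance of the anti-maximum principle of [3]. The $j$th column of $X$ is $(P_u-\mu I)^{-j}\mathbf e_3$, which is the coefficient of $(z-\mu)^{j-1}$ in
$$(P_u-zI)^{-1}\mathbf e_3=\frac{(1,\ z,\ z^2-u)^T}{(2-z)(z+1)^2}.$$
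Each of the three numerators $h$ satisfies $h(2)\ge1$, $|h(-1)|\le2$ and $|h'(-1)|\le2$. Moreover,
$$\frac{h(z)}{(2-z)(z+1)^2}=\frac{h(2)/9}{2-z}+\frac{h(-1)/3}{(z+1)^2}+\frac{h'(-1)/3+h(-1)/9}{z+1}.$$
Hence the coefficient of $(z-\mu)^{j-1}$ is at least $10^j/9-j(2.9)^{-j-1}-(2.9)^{-j}>0$.

For small $\delta$, these derivatives remain positive and bounded on $\mathcal U$. Multiplying the lower left block by a number in $[0,1]$ keeps a matrix in $\mathcal U$. When that block is zero, $\tau$ is the trace of the leading $3\times3$ block. Integration along this segment gives (4.2).

For (ii), by compactness it suffices to show that every $B\in\mathcal U\cap\mathcal H$ with spectrum $\Lambda_*$ belongs to $\mathcal K$. Such a matrix has $\tau(B)=0$. By (4.2), its lower left block and its first three diagonal entries vanish. Its leading block has characteristic polynomial $z^3-3z-2$, so it equals $P_u$ for some $u\in[0,3]$.

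The trailing block $B'$ has the single eigenvalue $\mu$. The equation $\operatorname{tr}(B'-\mu I)^2=0$ forces all its diagonal entries to equal $\mu$. Then $B'-\mu I$ is nonnegative and nilpotent, so its digraph has no cycle. Hence $B'=J$. ∎

*Proof of Theorem 3* Put $m:=n-1$ and $b:=\beta/(3\cdot2^m)$.

*Step 1: the spectra.* Let $\mathcal G$ be the set of unit Hessenberg matrices $H\in\operatorname{int}\mathcal U$ such that:

- $-bm^{-m/2}<H_{n1}<0$, and all other entries on or below the diagonal are positive;
- the eigenvalues of $H$ are real and distinct, and the spectrum is at distance less than $\beta$ from $\Lambda_*$;
- $\tau(H)<0$.

This set is open among unit Hessenberg matrices. To see that it is nonempty, start from a matrix in $\mathcal K$. Slightly decrease the $(3,1)$ entry of $P_u$ and separate the diagonal entries of $J$. The eigenvalues are now real and distinct, and $\tau=0$. Next put a much smaller negative number in position $(n,1)$. This makes $\tau<0$, by (4.2). Finally, replace the remaining zeros on or below the diagonal by still smaller positive numbers.

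With the other rows fixed, the map from the last row of a unit Hessenberg matrix to its characteristic polynomial is an affine bijection onto the monic polynomials of degree $n$. So the spectra of the members of $\mathcal G$ form a nonempty open subset of $\mathbb R^n$.

Let $\chi:\mathbb R^{n\times n}\to\mathbb R^n$ give the coefficients of the characteristic polynomial. By (S4), we can pass to a nonempty open subset of spectra whose coefficient vectors are regular values of the restriction of $\chi$ to every relatively open face of $\mathbb R_+^{n\times n}$. Fix $\Lambda$ in this subset and $H\in\mathcal G$ with spectrum $\Lambda$. Put $\sigma:=-\tau(H)>0$.

*Step 2: proof of (a).* Label the eigenvalues so that $\lambda_1,\lambda_2,\lambda_3$ are near $2,-1,-1$. Put $\rho:=\lambda_1-1/20$, so that $\rho>|\lambda_j|$ for $j\ge2$. Form the direct sum of the positive $2\times2$ circulants with spectra $(\rho,\lambda_2)$ and $(\lambda_4,\lambda_3)$ and the scalars $\lambda_5,\dots,\lambda_n$. Fill the rest of its first column with ones.

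The spectrum is unchanged, and the eigenvector for $\rho$ is
$$z=(1,\ 1,\ (\rho I-A')^{-1}\mathbf 1)>0,$$
where $A'$ is the trailing block of order $n-2$. Adding $z\mathbf 1^T/(20\,\mathbf 1^Tz)$ gives a positive matrix. By Brauer's theorem [2], this raises $\rho$ by $1/20$ and keeps the other eigenvalues.

*Step 3: proof of (b).* Let $A=F(U,V)\ge0$, and let $\mathcal F$ be the span of the face containing $A$ in its relative interior. By the choice of $\Lambda$,
$$\mathcal F+\ker\mathrm D\chi(A)=\mathbb R^{n\times n},\qquad\dim\ker\mathrm D\chi(A)=n^2-n=\dim M.$$
The map $\mathrm DF(U,V)$ is injective. Indeed, a kernel vector $(U\Omega,\eta)$, with $\Omega$ skew, satisfies $[\Omega,\Lambda+V]+\eta=0$. If $\Omega_{ij}\ne0$ with $i-j>0$ maximal, the $(i,j)$ entry of this equation reads $(\Lambda_{jj}-\Lambda_{ii})\Omega_{ij}=0$, which is impossible. So $\Omega=0$ and $\eta=0$.

Since $\chi\circ F$ is constant, it follows that $\operatorname{im}\mathrm DF=\ker\mathrm D\chi(A)$. Every small matrix can therefore be written as $Z_1+Z_2$, with $Z_1\in\operatorname{im}\mathrm DF$, $Z_2\in\mathcal F$ and $A-Z_2\ge0$. As $Z_1+Z_2=A+Z_1-(A-Z_2)$, this proves (1.2).

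*Step 4: a trap.* Suppose that $A=F(x)$ has positive superdiagonal entries $a_1,\dots,a_m$. Define
$$B(x):=DAD^{-1},\qquad D:=\operatorname{diag}(1,\ a_1,\ a_1a_2,\ \dots,\ a_1\cdots a_m).$$
This matrix has spectrum $\Lambda$ and ones on the superdiagonal. Fix $\theta$ with $0<\theta<\min\{m^{-1/2},\sigma/(w\beta)\}$. For a large $N_*$ and then a small $\epsilon>0$, put
$$\mathcal S:=\{x: r\le\epsilon,\ rN^m\le3b\},\qquad \mathcal T:=\{x\in\mathcal S: N\ge N_*,\ \min_ia_i\ge\theta N,\ B(x)\in\mathcal U\}.$$
The set $\mathcal T$ is closed. We claim that it is also open in $\mathcal S$.

Let $x\in\mathcal T$. For large $N_*$ we have $\theta N\ge1$, and all entries of $A$ lie in $[-r,2N]$. Hence the entries of $B=B(x)$ satisfy
$$\begin{aligned}|B_{ij}|&\le2/(\theta^2N)&&\text{for }j\ge i+2,\\ B_{ij}&\ge-r(2N)^{m-1}\ge-\beta/N&&\text{for }i\ge j,\ (i,j)\ne(n,1),\\ B_{n1}&\ge-r\,a_1\cdots a_m\ge-\beta .\end{aligned}$$
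For large $N_*$, the matrix $B$ is thus within $\beta$ of $\mathcal H$. By Lemma 6(ii), $B\in\operatorname{int}\mathcal U$.

Next, (4.2) gives $-\sigma=\tau(B)\ge-w\,r\,a_1\cdots a_m-O(1/N)$. So, for large $N_*$,
$$r\,a_1\cdots a_m\ge\frac{\sigma}{2w}. \tag{4.3}$$
For each $i$, the left side is at most $r\,a_i(2N)^{m-1}\le\beta a_i/(2N)$. Hence $a_i/N\ge\sigma/(w\beta)>\theta$. Inequality (4.3) also gives
$$rN^m\ge\frac{\sigma}{2^{m+1}w}\quad\text{on }\mathcal T, \tag{4.4}$$
so $N>N_*$ if $\epsilon$ is small. All three conditions defining $\mathcal T$ within $\mathcal S$ therefore hold strictly. This proves the claim.

*Step 5: proof of (c) and (d).* Since $m(p-1)>1$, Proposition 1 applies with $\kappa=m$. We may assume that $\epsilon\le\epsilon_1$. By Schur's theorem, $H^{(t)}=F(y_t)$ for some $y_t\in M$. Here $a_i=t$, $B(y_t)=H$ and $r(y_t)=|H_{n1}|t^{-m}$. Also, $N(y_t)\sim\sqrt m\,t$ as $t\to\infty$. Thus
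$$r(y_t)N(y_t)^m\to|H_{n1}|m^{m/2}<b.$$
For large $t$, a whole neighborhood of $y_t$ lies in $\mathcal T$ and satisfies $rN^m<b$.

Let $x_0$ belong to this neighborhood. By Proposition 1, all steps are unit steps, and consecutive iterates are joined by arcs in $\mathcal S$. Since $\mathcal T$ is open and closed in $\mathcal S$, all iterates belong to $\mathcal T$. By (4.4), $r_kN_k^m\asymp1$. Lemma 4(ii) now proves (c).

Finally, $F(x_k)_+$ is similar to $B(x_k)_+$. The latter belongs to $\mathcal U$, because taking the positive part cannot increase the distance to a nonnegative matrix. By (4.2), its three eigenvalues near $2,-1,-1$ have a nonnegative sum. The corresponding sum for $\Lambda$ is $-\sigma$. Both spectra are within $1/100$ of $\Lambda_*$, so $\sigma/3\le1/100$, and any matching with deviation below $\sigma/3$ would pair these two triples. This is impossible. Hence the distance is at least $\sigma/3$, which proves (d). ∎

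## 5 Illustrative Examples

We now give exact rates for lists that are not realizable. In the first example, the rate is determined by the first violated trace inequality.

**Example 1** Take a real list whose power sums $s_i:=\sum_l\lambda_l^i$ satisfy $s_1,\dots,s_{j-1}>0>s_j$, and assume that $(j-1)(p-1)>1$. *After sufficiently many zeros are appended, there is a nonempty open set of initial points from which*
$$r_k\asymp k^{-(j-1)/(p(j-1)+2)}. \tag{5.1}$$

The construction is a variant of Laffey's [14]. Let $H$ be the unit Hessenberg Toeplitz matrix of order $n$ with first column $(h_1,\dots,h_n)^T$. Counting closed walks gives
$$\operatorname{tr}H^i=i(n-i+1)h_i+Q_{i,n}(h_1,\dots,h_{i-1})\qquad(1\le i\le n).$$
Every monomial of $Q_{i,n}$ has degree at least two, and for fixed $i$ its coefficients are $O(n)$. Solving $\operatorname{tr}H^i=s_i$ recursively gives a matrix with the padded spectrum. By induction, $h_i=s_i/(in)+O(n^{-2})>0$ for $i<j$ and large $n$.

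Fix such an $n$. By Schur's theorem, $H^{(t)}=F(y_t)$, where $r(y_t)=O(t^{-(j-1)})$ and $N(y_t)=O(t)$. On the other hand, $\operatorname{tr}(F(x)_+)^j\ge0>s_j$, so (2.1) bounds $rN^{j-1}$ away from zero on $M$. Proposition 1 and Lemma 4(ii), with $\kappa=j-1$, give (5.1) for initial points near $y_t$ when $t$ is large.

If $s_1\ge0>s_3$, no zeros are needed, because $h_1=s_1/n\ge0$ and $2(n-1)h_2=s_2-s_1^2/n\ge0$. For instance, the list $(1,1,-2)$ gives $r_k\asymp k^{-\nu_3}$ when $p>3/2$. So Theorem 2 is also sharp for $n=3$ and these values of $p$.

**Example 2** Let $p=2$, and take the list $(1+\sqrt{-1},1-\sqrt{-1},0)$ of [11, Example 3]. *There is a nonempty open set of initial points from which the R-GLPA satisfies*
$$r_k\asymp k^{-1/4},\qquad\|V_k\|\asymp k^{1/4}. \tag{5.2}$$

Put $\Phi:=rN$. By Lemma 4(ii), it suffices to keep $\Phi$ bounded above and away from zero. Every $A=F(x)$ has trace $2$ and $\|A\|\le2N$, and
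$$0=\operatorname{tr}A^2\ge\tfrac43-2r\|A\|.$$
Hence $\Phi\ge1/3$ on $M$.

Apply Lemma 5 with block sizes $2$ and $1$, and with $Q=I$, $C_1=(1,1)^T$ and $X_1=(-1,1)$. By (4.1), the diagonal blocks of $B$ are $\operatorname{diag}(2,0)$ and $0$. So there is $b_0$ such that the set $\{\Phi<b_0\}$ contains points with arbitrarily small residual.

Proposition 1 does not cover the borderline case $\kappa(p-1)=1$. We use the following claim instead, which is in the spirit of the Sard theorem at infinity of [13].

*Claim.* There are $b_2>b_1>b_0$ and $\delta>0$ such that
$$\omega(x):=\min_{\|e\|\le1}\frac{r_x(e)}{r(x)}\le1-\delta$$
whenever $b_1\le\Phi(x)\le b_2$ and $N(x)$ is sufficiently large.

To prove it, note that rotations $Q$ of the first two coordinates commute with $\Lambda$. The isometries $(U,V)\mapsto(UQ,Q^TVQ)$ therefore preserve $F$ and $\omega$. So we need only consider the compact sets
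$$Z_{b,t}:=\{x=(U,(t^{-1}-1)\mathbf e_1\mathbf e_3^T): r(x)=bt\},\qquad b>b_0,\ 0<t<1.$$
Apply (S3) to the indicator function of $\{(b,t):Z_{b,t}\ne\emptyset\}$. We get a rectangle $[b_1,b_2]\times(0,t_0)$ on which these sets are all empty or all nonempty. In the first case the claim is vacuous.

In the second case, select semialgebraically a maximizer $x(b,t)$ of $\omega$ on $Z_{b,t}$. By (S3), after shrinking the rectangle, every entry $a$ of $U(b,t)$ and of $F(x(b,t))$ has constant sign and satisfies $|\partial_ba|\le C|a|$. The $V$-component does not depend on $b$. So, for a small fixed $\theta>0$, the vector $e:=-\theta\,\partial_bx$ has norm at most one, and $F+\mathrm DF\,e$ has the same sign pattern as $F$. Summing over the negative entries of $F$ gives
$$r_x(e)^2=\sum_{a<0}(a-\theta\,\partial_ba)^2\le r^2-\theta\,\partial_b(r^2)+\theta^2C^2r^2=r^2\Big(1-\frac{2\theta}b+\theta^2C^2\Big).$$
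For small $\theta$, this proves the claim.

Now let $\Phi(x_0)<b_0$, with $r_0$ sufficiently small. If $\Phi(x_k)<b_1$, then $\Phi(x_{k+1})\le b_1(1+\|d_k\|)\le b_2$. If $b_1\le\Phi(x_k)\le b_2$, then $N_k\ge b_1/r_0$ is large. The claim and Lemma 3(iii) give $\Delta_k\ge\delta f_k\|d_k\|/2$, so
$$\log\frac{N_{k+1}}{N_k}\le\frac{t_k\|d_k\|}{N_k}\le\frac{2}{c\delta N_k}\,\frac{f_k-f_{k+1}}{f_k}\le\frac4{c\delta N_k}\log\frac{r_k}{r_{k+1}}\le\log\frac{r_k}{r_{k+1}}.$$
In this case $\Phi(x_{k+1})\le\Phi(x_k)$. Therefore $1/3\le\Phi(x_k)\le b_2$ for all $k$, and (5.2) follows.

For comparison, Table 6 of [11] gives $r_k\|V_k\|\approx0.87,\ 0.84,\ 0.81$ at $k=30,\ 60,\ 100$. This is consistent with (5.2), although we do not claim that this particular run enters our open set.

## 6 Conclusions

For $n\ge4$ and $n/(n-1)<p\le2$, the existence of a cluster point, assumed in the global convergence theorem of [11], does not follow from positive realizability, regularity of all solutions and a vanishing residual. In this range, $o(k^{-\nu_n})$ is the sharp rate of residual decay that guarantees asymptotically correct spectra for the nonnegative parts of the iterates.

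By (2.1), the quantity $r_k(1+\|V_k\|)^{n-1}$ does control the error in the characteristic polynomial, so it can serve as a stopping test. Theorem 3 shows that no smaller exponent suffices.

Our initial points have small residual and large norm. We have not estimated how often random initial points lead to the same behavior. Inexact subproblems, and the sharpness of $\nu_n$ for $p\le n/(n-1)$, remain open.
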